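# ON THE COMPLEXITY OF MEASURING RESTRICTIVENESS IN OPTIMALITY THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract** — The Restrictiveness problem in Optimality Theory asks for a ranking that is consistent with given data and whose language is minimal with respect to inclusion. A standard strategy replaces it with the minimization of a numerical measure on rankings. This paper shows that no polynomial-time measure makes that strategy correct, unless the polynomial hierarchy collapses. Time is measured against the description of the typology and the data, not against the number of all forms. The reason is that the problem is $\Sigma_2^p$-hard under Turing reductions. This holds for an explicit family of typologies with binary features, identity faithfulness constraints and markedness constraints on at most two features, and for faithful data with at most 128 candidates each. The bound is tight for typologies of this kind, as a $\Sigma_2^p$ oracle suffices. Furthermore, every measure that is strictly monotone in the language is NP-hard to evaluate on that family, while one such measure can be evaluated with an NP oracle and a random string drawn once per typology.

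## 1. INTRODUCTION

A hardness result for a learning problem rules out efficient exact algorithms. Its strength determines what else it rules out. If the problem is no harder than NP, it can still be recast as the optimization of a simple objective, which can then guide a learner or be handed to an integer programming solver. If it is harder than that, the search for the right objective is itself bound to fail. This paper asks on which side the acquisition of phonotactics falls within Optimality Theory (henceforth: OT; Prince and Smolensky 2004).

A learner of phonotactics hears only licit forms, and must nonetheless come to reject the illicit ones. The task is thus usually stated as the *Restrictiveness problem* (1); see Prince and Tesar (2004) and Hayes (2004).

(1) *Given:* an OT typology and finitely many data from one of its grammars;
  *Find:* a ranking consistent with the data, such that no consistent ranking generates a proper subset of its language.

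Languages are too large to be compared form by form. Prince and Tesar therefore propose to compare numbers attached to rankings. In the terminology of Magri (2011), a function $\mu$ on rankings is a *strictness measure* if it satisfies (2), where $\mathcal L(\gg)$ is the language of the ranking $\gg$.

(2) $\quad \mathcal L(\gg')\subsetneq\mathcal L(\gg)\ \Longrightarrow\ \mu(\gg')<\mu(\gg)$

Minimizing a strictness measure over the consistent rankings solves (1). Magri discusses two candidates. The cardinality of the language satisfies (2), but seems to require listing the language. The *PT-measure*, which counts the pairs of a faithfulness constraint ranked above a markedness constraint, is easy to evaluate but comes with no guarantee. He proves that the threshold problems for both are NP-complete when the typology is an arbitrary, explicitly listed input; see also Magri (2010, 2013). Among the remedies he suggests are the restriction to typologies built from features and from markedness constraints on at most two features, and the use of integer programming, pursued in Magri (2012).

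This leaves open whether some third measure is both correct and easy to evaluate, at least on those featural typologies. NP-hardness of (1) would not exclude it, since an easy objective can be hard to minimize. I show that there is no such measure unless the polynomial hierarchy collapses, by locating problem (1) exactly one level above NP.

Section 2 defines the featural typologies and notes that generation and consistency are easy in them. Section 3 states the main result, that their Restrictiveness problem is $\Sigma_2^p$-hard, together with the matching upper bound. Section 4 draws the consequences for measures and determines how cheap a strictness measure can be. Section 5 concludes. The proofs of all the claims are collected in the Appendix.

## 2. GENERATION AND CONSISTENCY IN FEATURAL TYPOLOGIES ARE EASY

I adopt the single-segment fragment of the framework sketched by Magri (2011, §4). Let $\Phi$ be a set of $N\geq1$ binary features. A *form* is identified with the set $y\subseteq\Phi$ of the features on which it has the value $+$. Every form is a possible underlying form, and its candidates are all the forms. Each feature comes with the two constraints (3a) and (3b). There are also *binary* markedness constraints, each of which punishes one combination of values of two features. Two kinds are listed in (3c) and (3d).

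(3) A candidate $y$ for the underlying form $x$ violates:

- a. the identity faithfulness constraint $F(f)$ iff $x$ and $y$ differ on $f$;
- b. the *unary* constraint $\ast f$ iff $f\in y$;
- c. the *exclusion* $\ast fg$ iff $f\in y$ and $g\in y$;
- d. the *implication* $f\to g$ iff $f\in y$ and $g\notin y$.

Call such a typology *featural*. Call it *simple* if all its binary constraints are exclusions or implications, with at most one for each pair of features. The number of constraints is denoted by $n$. Two distinct candidates differ on some faithfulness constraint, so every ranking $\gg$ selects a unique winner $\mathrm{OT}_\gg(x)$. The language $\mathcal L(\gg)$ is the set of all winners.

For example, take the features nas(al) and voi(ce). The ranking (4) generates the language $\{\emptyset,\{\mathrm{nas},\mathrm{voi}\}\}$. It allows [t] and [n] but not [d], because voicing survives only where nasality requires it.

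(4) $\quad (\mathrm{nas}\to\mathrm{voi})\ \gg\ F(\mathrm{nas})\ \gg\ \ast\mathrm{voi}\ \gg\ F(\mathrm{voi})\ \gg\ \ast\mathrm{nas}$

Features may also be *partial*. In that case, the typology comes with a list of *domains* $W\subseteq\Phi$. A form consists of a domain $W$ and a set $y\subseteq W$, the features outside $W$ being undefined. Its candidates are the forms with the same domain. Constraints that mention an undefined feature are vacuously satisfied. The language is thus the disjoint union of the languages $\mathcal L_W(\gg)$ of the typologies restricted to the various domains. Features are *total* when $\Phi$ is the only domain. What follows applies to each domain separately.

The reasoning behind example (4) is generalized by the following notion.

(5) Let $y$ violate the markedness constraint $M$. A form $z$ *challenges* $y$ at $M$ iff:

- a. $z$ satisfies $M$;
- b. $z$ satisfies every markedness constraint above $M$ that $y$ satisfies;
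- c. $z$ agrees with $y$ on every feature $f$ such that $F(f)\gg M$.

The violation is *licensed* iff there is no challenger at $M$.

**Lemma 1.** *The following are equivalent: (a) $y\in\mathcal L(\gg)$; (b) all markedness violations of $y$ are licensed; (c) $\mathrm{OT}_\gg(y)=y$.*

*Proof.* Whatever the underlying form, a challenger at $M$ does at least as well as $y$ above $M$, and better on $M$. Thus (a) implies (b). Suppose that $\mathrm{OT}_\gg(y)=z\neq y$. The highest constraint that distinguishes the two candidates prefers $z$, so it is a markedness constraint, and $z$ challenges $y$ there. Thus (b) implies (c). Finally, (c) implies (a) by definition. $\square$

The equivalence of (a) and (c) is the familiar idempotency of such grammars; see Tesar (2008). A *data set* $D$ consists of pairs of an underlying form and its intended winner. It is *faithful* if the two members of every pair coincide. I identify a faithful data set with a set of forms. By Lemma 1, a ranking is consistent with it iff $D\subseteq\mathcal L(\gg)$.

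Although there can be $2^N$ candidates, there is no need to list them. Once the underlying form is fixed, every constraint is a clause with at most two literals. To compute the winner, go down the ranking and retain each clause that is jointly satisfiable with those retained so far. This takes $n$ instances of 2-Satisfiability. Hence generation, membership in $\mathcal L(\gg)$, and consistency of a given ranking with given data are all computable in polynomial time. A consistent ranking can be found in polynomial time too, by Eisner's (2000, §4.1) version of the Recursive Constraint Demotion of Tesar and Smolensky (1998).

## 3. RESTRICTIVENESS IN FEATURAL TYPOLOGIES LIES AT THE SECOND LEVEL OF THE POLYNOMIAL HIERARCHY

Problem (1) can now be stated explicitly as (6).

(6) *Given:* a featural typology and a data set $D$ consistent with some ranking;
  *Find:* a ranking $\gg$ consistent with $D$, such that no ranking $\gg'$ consistent with $D$ has $\mathcal L(\gg')\subsetneq\mathcal L(\gg)$;
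  *Size:* the largest of $n$, $|D|$ and the number of domains.

The choice of the size deserves comment, as Magri (2011) uses two. The first includes the number of all forms. It makes cardinality an efficient strictness measure, so that the question of this paper does not arise. My lower bounds do not apply to it. The second is meant for learners that rely on a measure and do not list the language. It includes only $n$, $|D|$ and the number of candidates of the data. My lower bounds do apply to it, because in the second family below the data have boundedly many candidates.

Recall that $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$. The main result of the paper is the following.

**Claim 1.** *There are simple typologies $T_m$ with total features, constructible in time polynomial in $m$, such that problem (6) restricted to these typologies and to faithful data is $\Sigma_2^p$-hard under polynomial-time Turing reductions. The same holds for a family $T'_m$ of simple typologies with partial features, even if every datum has at most 128 candidates.*

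The typology depends only on $m$: the hard instance is carried entirely by a list of licit forms. The arity of the constraints cannot be lowered. Without binary constraints, the problem is solved by ranking $F(f)$ above $\ast f$ just for the features $f$ that occur in some winner of the data. The next claim says that the complexity cannot be raised either.

**Claim 2.** *For arbitrary featural typologies and arbitrary consistent data, problem (6) can be solved in deterministic polynomial time with a $\Sigma_2^p$ oracle.*

Apart from Magri's, the closest earlier result is due to Eisner (2000). He proves $\Sigma_2^p$-completeness for deciding whether *any* ranking of finite-state constraints is consistent with incompletely observed forms. In his setting, generation is already intractable; see also Idsardi (2006). Here the data are fully observed, and generation and consistency are easy. Both levels of difficulty are due to restrictiveness.

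Here is the idea behind Claim 1. Given a formula $\varphi(\xi,\eta)$, we want values of the variables $\xi$ that make it unsatisfiable. For each variable $\xi_i$, the learner can account for the data by promoting either of two faithfulness constraints, and the choice encodes a truth value. Ordinarily, different choices would yield incomparable languages, each of which could be minimal. The construction therefore hides the choice, through a lower-ranked markedness constraint that makes the two features agree. That repair is blocked only in the presence of a special feature $e$. Apart from one datum, a form containing $e$ has to spell out a satisfying assignment of $\varphi$ that extends the choices made. The resulting languages thus share a common core, and equal it precisely when the choices make $\varphi$ unsatisfiable. Most of the work goes into showing that no other ranking can reach the core.

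## 4. STRICTNESS MEASURES ARE HARD, BUT NEED NOT COUNT

Condition (2) is stronger than a learner needs. It is enough that minimization lead to a correct answer, and the measure might as well consult the data. Thus consider integer-valued functions $\mu(D,\gg)$.

(7) $\mu$ is *sound* iff, for every faithful data set $D$, every ranking that minimizes $\mu(D,\cdot)$ among those consistent with $D$ solves (6).

Every integer-valued strictness measure is sound. An efficient measure can be minimized with an NP oracle, and Claim 1 thus yields the following.

**Claim 3.** *If the typologies $T_m$, or the typologies $T'_m$, have sound measures computable in time polynomial in $m$ and $|D|$, then the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$. If they have sound measures computable by polynomial-size circuits, then it collapses to $\Sigma_3^p$.*

The second statement covers measures that are tailored to the typology at unlimited expense, as an innate measure might be.

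For strictness measures proper, weaker assumptions suffice. Say that a measure has *order* at most $k$ if it is a sum of real-valued terms, each of which depends only on the relative ranking of a fixed set of at most $k$ constraints. The PT-measure has order at most two. So does any variant that weights the pairs, or that adds a preference among faithfulness constraints taken two at a time.

**Claim 4.** *(a) For any strictness measures on the typologies $T_m$, or on the typologies $T'_m$, comparing the values of two rankings is NP-hard under polynomial-time Turing reductions. (b) Unconditionally, for every $m$ there is a simple typology with $O(m)$ constraints that has no strictness measure of order less than $m$.*

Order $n$ always suffices, so (b) is optimal up to a constant factor.

One might now suspect that every strictness measure amounts to counting the language. Counting is #P-hard. Indeed, take one exclusion for each edge of a graph, and rank the exclusions on top and the unary constraints at the bottom. The language then consists of the independent sets of the graph, whose number is #P-hard to compute (Valiant 1979). Yet there is a measure that meets the lower bound of Claim 4(a), up to a random string.

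**Claim 5.** *There is a polynomial-time algorithm with an NP oracle that takes a featural typology, a string $\rho$ of polynomial length and a ranking $\gg$, and returns an integer $\mu_\rho(\gg)$. For every featural typology, $\mu_\rho$ is a strictness measure with probability at least $1-2^{-n}$ over a uniformly random $\rho$.*

By the theorems of Toda (1991) and Karp and Lipton (1980), cardinality cannot be computed with these resources unless the polynomial hierarchy collapses.

## 5. CONCLUSIONS AND FUTURE DIRECTIONS

On the very same typologies and data, the PT-measure can be minimized with an NP oracle, while the problem it stands in for is $\Sigma_2^p$-hard. Unless the polynomial hierarchy collapses, this mismatch cannot be removed by refining the measure. Nor can it be removed by a better integer program: a polynomial-time learner with free access to an exact 0–1 programming solver has only the power of an NP oracle.

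These are worst-case results. The constraints used here have ordinary shapes, but the way they connect the features is contrived. Nothing in the proofs excludes a good measure for the actual typology of natural language. What they show is that its existence cannot follow from identity faithfulness, binary feature interaction and efficient generation alone. It would have to rest on further structure, such as the shape of Magri's (2011) *markedness graph*, which joins the features that share a constraint. In my construction, some features have many neighbors. I leave open which classes of markedness graphs admit efficient sound measures.

## 6. APPENDIX

Subsection 6.1 lists the results that I rely on. Subsection 6.2 contains the construction and proves Claim 1. Subsection 6.3 derives the lower bounds on measures, and subsection 6.4 proves the two upper bounds.

### 6.1. Preliminaries on Complexity Theory

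A search problem is *hard* for a class under Turing reductions if every problem in the class can be decided in polynomial time with calls to an arbitrary solver for it.

Consider Boolean variables $\xi_1,\dots,\xi_m,\eta_1,\dots,\eta_m$. A *clause* is a nonempty set of at most three literals, and $\bar\ell$ is the complement of the literal $\ell$. An assignment is identified with the set of literals that it makes true. A *choice* $s$ is an assignment to $\xi_1,\dots,\xi_m$. It is *safe* for a set $\varphi$ of clauses if no assignment that extends $s$ satisfies $\varphi$. Problem (8) is $\Sigma_2^p$-complete (Stockmeyer 1976; Wrathall 1976).

(8) *Given:* a set $\varphi$ of clauses;
  *Output:* "yes" iff some choice is safe for $\varphi$.

I use two further results. The theorem of Karp and Lipton (1980), relative to an NP oracle, says that $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$ collapses the polynomial hierarchy to $\Sigma_3^p$. Bellare, Goldreich and Petrank (2000) give, for every NP relation, a probabilistic polynomial-time algorithm with an NP oracle that samples witnesses. On an instance that has a witness, it fails with probability at most a constant smaller than one, and otherwise returns a uniformly distributed witness.

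### 6.2. Proof of Claim 1

The proof has four steps. Lemma 3 shows that every consistent ranking generates a certain core language. Lemma 4 turns a safe choice into a ranking that generates just the core. Lemma 5 extracts a safe choice from any such ranking. Lemma 6 replaces the data with data that have few candidates. Features are total until that last step. I start with a way of transferring licenses from small forms to larger ones.

**Lemma 2.** *In a simple typology, let $M$ be a unary constraint or an exclusion. If $d\in\mathcal L(\gg)$ violates $M$ and $d\subseteq y$, then the violation of $M$ by $y$ is licensed.*

*Proof.* Suppose that $z$ challenges $y$ at $M$. I show that $z\cap d$ challenges $d$ at $M$, contradicting Lemma 1. It satisfies $M$, being a subset of $z$. On the features $f$ with $F(f)\gg M$, it agrees with $y\cap d=d$. It satisfies every unary constraint and exclusion that $d$ satisfies, being a subset of $d$. Finally, let $f\to g$ be above $M$ and satisfied by $d$, and let $f\in z\cap d$. Then $g\in d\subseteq y$, so $y$ satisfies $f\to g$. Hence $z$ does too, and $g\in z\cap d$. $\square$

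**The typology.** Given a set $\Gamma$ of clauses, the typology $T(m,\Gamma)$ has the features (9).

(9)

- a. two special features $t$ and $e$;
- b. $p_\ell$ for every literal $\ell$, and $g_C$ for every $C\in\Gamma$;
- c. $a_\ell,u_\ell,v_\ell$ for every literal $\ell$ over $\xi_1,\dots,\xi_m$;
- d. $c_i,r_i$ for $i=1,\dots,m$.

Besides $F(f)$ and $\ast f$ for each feature, it has the *structural* constraints (10) and the two further families (11). Unless otherwise indicated, indices take all values for which the features exist.

(10)

- a. $p_\ell\to g_C$ (for $\ell\in C$), $\quad p_\ell\to u_\ell$, $\quad p_\ell\to v_\ell$
- b. $r_i\to a_\ell$, $\quad a_\ell\to c_i$, $\quad a_\ell\to v_\ell\quad$ (for $\ell\in\{\xi_i,\bar\xi_i\}$)
- c. $e\to g_C$, $\quad e\to u_\ell$, $\quad e\to c_i$
- d. $t\to g_C$, $\quad t\to u_\ell$, $\quad t\to v_\ell$, $\quad t\to a_\ell$
- e. $\ast p_\ell p_{\bar\ell}$, $\quad\ast t\,p_\ell$, $\quad\ast e\,r_i$

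(11) $\quad U_\ell=\ast u_\ell v_\ell,\qquad R_i=(c_i\to r_i)$

This typology is simple. Note that no implication has $e$ as its consequent. Let $T_m$ be $T(m,\Gamma)$ where $\Gamma$ is the set of all clauses. It has $O(m^3)$ constraints.

**The data.** Write $\langle Z\rangle$ for the closure of a set $Z$ of features under the structural implications. For instance,

$$\langle r_i\rangle=\{r_i,\,c_i,\,a_{\xi_i},\,a_{\bar\xi_i},\,v_{\xi_i},\,v_{\bar\xi_i}\},$$

and $\langle t\rangle$ consists of $t$ and all the features $g_C,a_\ell,u_\ell,v_\ell,c_i$. Define the two forms (12). For $\varphi\subseteq\Gamma$, let the faithful data set $D_\varphi$ consist of all the forms (13).

(12) $\quad d_r=\langle t\rangle\cup\{r_1,\dots,r_m\},\qquad d_e=\langle t\rangle\cup\{e\}$

(13) $\quad d_r,\quad d_e,\quad\langle p_\ell\rangle,\quad\langle r_i\rangle,\quad\{u_\ell\},\quad\{v_\ell\},\quad\{g_C\}\text{ for }C\in\Gamma\setminus\varphi$

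The *core* $B_\varphi$ consists of $d_r$, $d_e$ and all the forms $y$ that satisfy (14).

(14)

- a. $t,e\notin y$, and $y$ satisfies all structural constraints and all $R_i$;
- b. if $C\in\varphi$ and $g_C\in y$, then $p_\ell\in y$ for some $\ell\in C$;
- c. if $u_\ell,v_\ell\in y$, then $p_\ell\in y$.

By inspection, $D_\varphi\subseteq B_\varphi$. Every form in the core satisfies the structural constraints, and $d_e$ is the only one that violates any $R_i$.

**Lemma 3.** *If $\gg$ is consistent with $D_\varphi$, then $B_\varphi\subseteq\mathcal L(\gg)$.*

*Proof.* The forms $d_r$ and $d_e$ are data. Any other $y\in B_\varphi$ violates only unary constraints and constraints $U_\ell$. By Lemmas 1 and 2, it suffices to find, for each violated constraint, a datum contained in $y$ that violates it too.

- For $\ast p_\ell$, take $\langle p_\ell\rangle$. The same datum serves for $U_\ell$, by (14c).
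- For $\ast u_\ell$, $\ast v_\ell$, and $\ast g_C$ with $C\notin\varphi$, take the singleton.
- For $\ast g_C$ with $C\in\varphi$, take $\langle p_\ell\rangle$ with $\ell$ given by (14b).
- If $y$ contains any of $a_{\xi_i},a_{\bar\xi_i},c_i,r_i$, then it contains $r_i$ by (14a). Take $\langle r_i\rangle$. $\square$

For each choice $s$, let $\gg_s$ be the ranking with the strata (15), listed from the top down. Fix the order within the strata so that changing the value of $\xi_i$ in $s$ swaps $F(a_{\xi_i})$ with $F(a_{\bar\xi_i})$ and moves nothing else.

(15)

| Stratum | Constraints |
|---|---|
| 1 | the structural constraints |
| 2 | $F(t)$ and all $F(p_\ell)$ |
| 3 | $\ast g_C$ for $C\in\varphi$, and all $U_\ell$ |
| 4 | $F(a_\ell)$ for $\ell\in s$ |
| 5 | all $\ast c_i$ |
| 6 | $F(e)$ |
| 7 | all $R_i$ |
| 8 | the remaining faithfulness constraints |
| 9 | the remaining unary constraints |

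**Lemma 4.** *Every $\gg_s$ is consistent with $D_\varphi$. If $s$ is safe, then $\mathcal L(\gg_s)=B_\varphi$.*

*Proof.* The data satisfy the structural constraints, and so must any of their challengers. Consider the strata where a datum can incur a violation.

- A datum that violates $\ast g_C$ in stratum 3 contains $t$ or some $p_\ell$ with $\ell\in C$. One that violates $U_\ell$ contains $t$ or $p_\ell$. A challenger has to keep that feature, and thus repeats the violation.
- A datum that violates $\ast c_i$ contains both $a_{\xi_i}$ and $a_{\bar\xi_i}$. A challenger has to keep one of them, and thus contains $c_i$.
- Only $d_e$ violates $R_i$. A challenger has to keep $e$, and thus contains $c_i$ but not $r_i$.
- Violations in stratum 9 are licensed, as all faithfulness constraints are higher.

Consistency follows, and $B_\varphi\subseteq\mathcal L(\gg_s)$ by Lemma 3.

Conversely, let $y\in\mathcal L(\gg_s)$. It satisfies the structural constraints, since they are on top and the candidate $\emptyset$ satisfies them all. I claim that (16) holds, where $\ell$ is the literal over $\xi_i$ that belongs to $s$.

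(16)

- a. If $t\notin y$, then $y$ satisfies (14b) and (14c).
- b. If $c_i\in y$, then $a_\ell\in y$.
- c. If $e\notin y$, then $y$ satisfies $R_i$.

In checking the challengers below, note that removing features can create a new markedness violation only of an implication whose consequent is removed.

For (16a), let $t\notin y$. If (14b) fails for $C$, then $y\setminus\{g_C,e\}$ challenges $y$ at $\ast g_C$. If (14c) fails for a literal $\ell'$, then $y\setminus\{u_{\ell'},e\}$ challenges $y$ at $U_{\ell'}$.

For (16b), suppose that $c_i\in y$ and $a_\ell\notin y$. Then $t,r_i\notin y$. Hence $y\setminus\{c_i,a_{\bar\ell},e\}$ challenges $y$ at $\ast c_i$.

For (16c), suppose that $c_i\in y$ and $e,r_i\notin y$. By (16b), $a_\ell\in y$. Obtain $z$ from $y$ by adding $r_i,a_{\bar\ell},v_{\bar\ell}$ and, in case $v_{\bar\ell}\notin y$, removing $u_{\bar\ell}$. In that case, none of $p_{\bar\ell},t,e$ is in $y$, so the removal breaks no implication. Thus $z$ satisfies the structural constraints and $R_i$. It violates $U_{\bar\ell}$ only if $y$ does. It behaves like $y$ on all the other constraints in strata 2–7. Hence it challenges $y$ at $R_i$. This proves (16).

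If $t\in y$, then $y$ contains $\langle t\rangle$ and no feature $p_\ell$. It equals $d_e$ if $e\in y$, by (10e), and equals $d_r$ otherwise, by (16c). If $t,e\notin y$, then $y\in B_\varphi$ by (16a) and (16c).

The remaining case is $e\in y$ and $t\notin y$. Then $y$ contains all the features $g_C,u_\ell,c_i$. For each $\ell\in s$, it contains $a_\ell$ by (16b), hence $v_\ell$, and hence $p_\ell$ by (16a). The set $\{\ell: p_\ell\in y\}$ therefore includes $s$. It meets every clause of $\varphi$ by (16a), and it contains no complementary literals by (10e). This is impossible if $s$ is safe. $\square$

For an arbitrary ranking, let $s(\gg)$ be the choice that consists of the literals $\ell$ such that $F(a_\ell)\gg F(a_{\bar\ell})$. Note that $s(\gg_s)=s$.

**Lemma 5.** *If $\mathcal L(\gg)=B_\varphi$, then $s(\gg)$ is safe.*

*Proof.* All winners satisfy the structural constraints. Moving those constraints to the top thus changes neither the grammar nor $s=s(\gg)$, and I assume that they are on top. Since $D_\varphi\subseteq B_\varphi$, no datum has a challenger. I first establish (17) for every $i$.

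(17)

- a. If $M\in\{\ast c_i,R_i\}$ and $F(r_i)\gg M$, then $F(e)\gg M$.
- b. $F(e)\gg R_i$.
- c. $F(e)\gg\ast e$.

For (17a), suppose that $F(r_i)\gg M\gg F(e)$, and let $z=\mathrm{OT}_\gg(\langle t\rangle)$. The underlying forms $\langle t\rangle$ and $d_e$ are treated alike by every constraint except $F(e)$. Their winners $z$ and $d_e$ therefore tie on all the constraints above $F(e)$. The tie on $F(r_i)$ gives $r_i\notin z$, and the tie on $M$ gives $c_i\in z$. Furthermore $e\notin z$, as otherwise $z\setminus\{e\}$ would be better on $F(e)$ and no worse on any constraint. Thus $z$ violates $R_i$ and differs from $d_e$. This contradicts $z\in B_\varphi$.

For (17b), suppose that $R_i\gg F(e)$. Then $R_i\gg F(r_i)$ by (17a). If $\ast r_i\gg R_i$, then $\langle r_i\rangle\setminus\{r_i\}$ challenges $\langle r_i\rangle$ at $\ast r_i$, since its only new markedness violation is that of $R_i$. If $R_i\gg\ast r_i$, then $\langle t\rangle\cup\{r_i\}$ challenges $d_e$ at $R_i$, since its only new markedness violation is that of $\ast r_i$. Both are impossible.

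If (17c) failed, then $\langle t\rangle$ would challenge $d_e$ at $\ast e$. This proves (17).

Now assume by contradiction that an assignment $w\supseteq s$ to all the variables satisfies $\varphi$. Let $y$ be the closure of the set

$$\{e\}\ \cup\ \{p_\ell:\ell\in w\}\ \cup\ \{a_\ell:\ell\in s\text{ and }F(a_\ell)\gg\ast a_\ell\}.$$

The closure adds all the features $g_C,u_\ell,c_i$, and the features $v_\ell$ with $\ell\in s$. The form $y$ satisfies the structural constraints, and so must its challengers. It contains $e$ but not $t$, so it is not in the core. I reach a contradiction by showing that all its violations are licensed.

The violations of $\ast p_\ell,\ast g_C,\ast u_\ell,\ast v_\ell$ and $U_\ell$ are licensed by Lemma 2, through the singleton data and the data $\langle p_\ell\rangle$ with $\ell\in w$. Here I use that $w$ meets every clause of $\varphi$, and that $y$ violates $U_\ell$ only for $\ell\in s$. The violations of $\ast a_\ell$ are licensed by the definition of $y$, and that of $\ast e$ by (17c). A challenger at $R_i$ would keep $e$ by (17b), and would thus violate $R_i$.

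Only $\ast c_i$ remains. Its violation is licensed if $F(c_i)$ or $F(e)$ is above it. Assume then that both are below it. So is $F(r_i)$, by (17a). Let $\ell\in s$ be the literal over $\xi_i$, and compare the datum $\langle r_i\rangle$ with $z_0=\{v_\ell,v_{\bar\ell}\}$. The form $z_0$ has no new markedness violations, and it differs from the datum just on $r_i,c_i,a_\ell,a_{\bar\ell}$.

Since $z_0$ is not a challenger at $\ast c_i$, and since $F(a_\ell)\gg F(a_{\bar\ell})$, we must have $F(a_\ell)\gg\ast c_i$. Thus $F(a_\ell)$ is the highest of the faithfulness constraints for those four features. Since $z_0$ is not a challenger at $\ast a_\ell$ either, we must also have $F(a_\ell)\gg\ast a_\ell$. Hence $a_\ell\in y$. A challenger of $y$ at $\ast c_i$ would have to keep $a_\ell$, and would thus contain $c_i$. So this violation is licensed as well. $\square$

**Small candidate sets.** Let $C_0=\{\eta_1,\bar\eta_1\}$ and $g_0=g_{C_0}$. When dealing with $T'_m$, I assume that $C_0\in\varphi$, which does not affect safety. The typology $T'_m$ has the features and constraints of $T_m$. Its domains are $\Phi$ and the *small* domains (18).

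(18)

- a. $W_C=\{t,g_C\}\cup\{p_\ell:\ell\in C\}$, for every clause $C$;
- b. $W_\ell=\{t,p_\ell,u_\ell,v_\ell\}$, for every literal $\ell$ over $\xi_1,\dots,\xi_m$;
- c. $W_i=\{t,e,g_0,a_{\xi_i},a_{\bar\xi_i},c_i,r_i\}$, for $i=1,\dots,m$.

Let $D'_\varphi$ consist of all the forms with a small domain that $\gg_s$ generates. Each has at most $2^7=128$ candidates, and the set is computable in polynomial time.

**Lemma 6.** *The set $D'_\varphi$ does not depend on $s$. If $\gg$ is consistent with $D'_\varphi$, then $D_\varphi\subseteq\mathcal L_\Phi(\gg)$.*

*Proof.* Let $d\in D_\varphi$. Call a small domain *suitable* for $d$ if it is of type (18a) or (18b), or if it is $W_i$ and $d\in\{\langle r_i\rangle,d_r,d_e\}$. If $W$ is suitable, then $d\cap W\in\mathcal L_W(\gg_s)$. Indeed, for each violation within $W$, the feature and the structural constraints that license it in the first part of the proof of Lemma 4 lie within $W$ too.

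On the domains (18a) and (18b), the restricted ranking does not depend on $s$. Consider next $y\in\mathcal L_{W_i}(\gg_s)$, which satisfies the structural constraints within $W_i$. If $t\notin y$, then $g_0\notin y$, as otherwise $y\setminus\{g_0,e\}$ would challenge $y$ at $\ast g_0$. In that case $e\notin y$ as well. Statements (16b) and (16c) hold as before, with the challengers $y\setminus\{c_i,a_{\bar\ell},e\}$ and $y\cup\{r_i,a_{\bar\ell}\}$. Hence $y$ is one of

$$\emptyset,\qquad\langle r_i\rangle\cap W_i,\qquad d_r\cap W_i,\qquad d_e\cap W_i.$$

All four are generated, whatever $s$ is. This proves the first statement.

Let $\gg$ be consistent with $D'_\varphi$, and let $d\in D_\varphi$ violate $M$. Then $M$ is a unary constraint, some $U_\ell$ or some $R_i$. By inspection of (13) and (18), its features lie in a domain $W$ suitable for $d$. If $z$ challenged $d$ at $M$, then $z\cap W$ would challenge $d\cap W$ at $M$ within $W$. This is impossible, since the latter form belongs to $D'_\varphi$. $\square$

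*Proof of Claim 1.* For $T(m,\Gamma)$, and in particular for $T_m$, put $D=D_\varphi$ and $B=B_\varphi$. For $T'_m$, put $D=D'_\varphi$ and $B=B_\varphi\cup D'_\varphi$, where the forms of $B_\varphi$ have domain $\Phi$. In either case, Lemmas 3–6 give (19).

(19)

- a. Every ranking consistent with $D$ generates a superset of $B$.
- b. Every $\gg_s$ is consistent with $D$. It generates $B$ if $s$ is safe, and a proper superset of $B$ otherwise.
- c. If $\gg$ generates exactly $B$, then $s(\gg)$ is safe.

If a safe choice exists, every solution $\gg$ of problem (6) therefore generates $B$, and $s(\gg)$ is safe. To decide (8), it thus suffices to call the solver and to test whether $s(\gg)$ is safe. That test is an instance of Satisfiability. It remains to show that the solver can decide Satisfiability too, which I do by the self-reduction argument of Selman (1979).

Given two Boolean formulas $\psi_0,\psi_1$, use the standard conversion into clauses with auxiliary variables to build $\varphi$, with $m$ polynomially large, such that (20) holds.

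(20) A choice that gives $\xi_1$ the value $b$ is safe iff $\psi_b$ is unsatisfiable.

Call the solver, and discard the formula $\psi_b$ indicated by the value of $\xi_1$ in $s(\gg)$. If exactly one formula is satisfiable, it is the one that is kept. So the formula kept is satisfiable whenever at least one of the two is. Given a formula $\psi$, apply this step to the two formulas obtained by fixing its first variable, and repeat with the formula kept. Once all the variables are fixed, the result is true iff $\psi$ is satisfiable. $\square$

### 6.3. Proof of Claims 3 and 4

*Proof of Claim 3.* Let $\mu$ be sound and computable in polynomial time. Its values have polynomially many bits. By section 2, it is an NP question whether some ranking with a given initial segment is consistent with $D$ and has measure at most a given threshold. Binary search on the threshold, followed by extension of the initial segment, thus finds a minimizer with an NP oracle. By soundness, the minimizer solves (6). Claim 1 gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$, and the hierarchy collapses to that class.

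If $\mu$ has polynomial-size circuits, supply them as advice. The same argument gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$, and the Karp–Lipton theorem applies. $\square$

*Proof of Claim 4.* By (19b), every strictness measure satisfies (21).

(21) If $s$ is safe and $s'$ is not, then $\mu(\gg_s)<\mu(\gg_{s'})$.

For (a), build $\varphi$ as in (20), and take two choices that differ on $\xi_1$. Discard the formula whose ranking has the smaller measure, breaking ties arbitrarily. By (21), the formula kept is satisfiable whenever one of the two is. The self-reduction above then decides Satisfiability.

For (b), I use the parity argument of Minsky and Papert (1969). Let $\varphi$ consist of the $4m-1$ clauses that express

$$\eta_1=\xi_1,\qquad\eta_i=\eta_{i-1}\oplus\xi_i\quad(1<i\le m),\qquad\eta_m=1.$$

The typology $T(m,\varphi)$ has $O(m)$ constraints. A choice is safe iff it makes an even number of variables true. By (21), the sum of $\mu(\gg_s)$ over the even choices is smaller than the sum over the odd ones.

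On the other hand, a term that involves fewer than $m$ constraints misses both $F(a_{\xi_i})$ and $F(a_{\bar\xi_i})$ for some $i$. Its value on $\gg_s$ does not change when $\xi_i$ is flipped, so it contributes equally to the two sums. Hence $\mu$ is not a sum of such terms. $\square$

### 6.4. Proof of Claims 2 and 5

The idea is to describe a language by the corrections that a majority-vote learner would need in order to identify it. Learning by the majority of a sampled committee is due to Bshouty et al. (1996), and Köbler and Lindner (2000) obtain deterministic learners with a $\Sigma_2^p$ oracle. Lemma 7 is the version of those techniques that I need, proved with the hashing method of Sipser (1983) and Stockmeyer (1985). The additional step is Lemma 8, which chooses and numbers the corrections so that the description respects inclusion.

Encode a form, with its domain, by $\nu=2N$ bits. Encode a ranking by $\lambda=n\lceil\log_2n\rceil\geq\nu$ bits. A *record* $\sigma$ is a list of forms, each labeled licit or illicit. Let $V=V(\sigma)$ be the set of rankings whose languages agree with those labels. Membership in $V$ is decidable in polynomial time.

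A *committee* for $\sigma$ is a nonempty list of members of $V$. Its language $H$ consists of the forms generated by more than half of its entries. Let $V_y$ be the set of rankings in $V$ whose language disagrees with $H$ on $y$. The committee is *good* if $|V_y|\le\frac34|V|$ for every form $y$.

**Lemma 7.** *Given a featural typology and a record with $V\ne\emptyset$, a good committee can be found: (a) with an NP oracle and failure probability at most $2^{-j}$, in probabilistic time polynomial in the input and in $j$; (b) with a $\Sigma_2^p$ oracle, in deterministic polynomial time.*

*Proof.* Draw $K=18(\nu+j+1)$ members of $V$ uniformly and independently. If $|V_y|>\frac23|V|$, then a verdict on $y$ held by less than a third of $V$ is held by at least half of the sample. By Hoeffding's inequality, this has probability at most $\exp(-K/18)$. By a union bound over the forms, (22) holds except with probability at most $2^{-j-1}$.

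(22) $\quad|V_y|\le\frac23|V|$ for every $y$.

The draws can be made by the algorithm of Bellare, Goldreich and Petrank, repeated often enough that their total failure probability is at most $2^{-j-1}$. This proves (a).

For (b), fix $K=18(\nu+2)$, so that some committee of length $K$ satisfies (22). Put $\tau=100\lambda$ and $q=\nu+\tau\lambda+1$. Then $4q\le408\lambda^2\le2^{16\lambda}\le(9/8)^\tau$.

Say that linear maps $h_1,\dots,h_q:\mathbb F_2^{\tau\lambda}\to\mathbb F_2^b$ *isolate* a set $A$ if every $\alpha\in A$ has an index $k$ such that no other member of $A$ has the same image under $h_k$. In that case, $|A|\le q2^b$. Conversely, if $|A|\le2^{b-1}$, then random maps fail to isolate $A$ with probability at most $|A|2^{-q}\le2^{-\nu-1}$. Hence, if all the Cartesian powers $(V_y)^\tau$ have at most $2^{b-1}$ members, a single tuple of maps isolates them all.

The statement that a given list of $K$ rankings is a committee, and that given maps isolate all its sets $(V_y)^\tau$, is in coNP. In fact, a failure of isolation is witnessed by $y$, by $\alpha$ and by $q$ colliding elements. With a $\Sigma_2^p$ oracle, we can thus find the least $b\in\{1,\dots,\tau\lambda+1\}$ for which such a committee and maps exist, and then construct them bit by bit.

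If $|V|=1$, every committee is good. Otherwise $(\frac23|V|)^\tau>1$, and the committee in (22) shows that the least $b$ satisfies $2^b\le4(\frac23|V|)^\tau$. For the committee found, we conclude that

$$|V_y|^\tau\ \le\ q2^b\ \le\ 4q\left(\tfrac23|V|\right)^\tau\ \le\ \left(\tfrac34|V|\right)^\tau$$

for every $y$. So it is good. $\square$

Give each form a distinct *weight* $\mathrm{wt}(y)\in\{1,\dots,2^\nu\}$, namely one plus its code read as a binary number. For two sets of forms $L$ and $H$, define the *digit* (23), where $y$ is the heaviest form on which they disagree.

$$(23)\qquad\delta(L,H)=\begin{cases}0&\text{if }L=H,\\+\mathrm{wt}(y)&\text{if }y\in L\setminus H,\\-\mathrm{wt}(y)&\text{if }y\in H\setminus L.\end{cases}$$

Fix a rule that assigns a good committee, with language $H_\sigma$, to every record $\sigma$ of length at most $3\lambda$ with $V(\sigma)\neq\emptyset$. Given a ranking $\gg$, start from the empty record and run (24).

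(24) For $k=1,\dots,3\lambda$:

- a. compute $\delta_k=\delta(\mathcal L(\gg),H_\sigma)$ for the current record $\sigma$;
- b. if $\delta_k\ne0$, append to $\sigma$ the form of weight $|\delta_k|$, labeled licit iff $\delta_k>0$.

The ranking $\gg$ remains in $V(\sigma)$ throughout, so the procedure is well defined. Let $\mu(\gg)$ be the integer whose digits in base $2^{\nu+1}+1$ are $\delta_1+2^\nu,\dots,\delta_{3\lambda}+2^\nu$, the most significant first.

**Lemma 8.** *The function $\mu$ is a strictness measure.*

*Proof.* First, $L'\subseteq L$ implies $\delta(L',H)\le\delta(L,H)$. It suffices to consider the addition of a single form $y$ to $L'$. If $y\notin H$, a disagreement is created, and the digit either stays the same or rises to $+\mathrm{wt}(y)$. If $y\in H$, a disagreement is removed, and the digit either stays the same or moves from $-\mathrm{wt}(y)$ to a number of smaller absolute value.

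Second, the digits determine the language. Each nonzero digit replaces $V$ with some $V_y$, which is at most three quarters as large. Since $(3/4)^{3\lambda}2^\lambda<1$ and $V$ is never empty, some digit is zero. At that step, $\mathcal L(\gg)=H_\sigma$, and $\sigma$ is determined by the preceding digits.

Now let $\mathcal L(\gg')\subsetneq\mathcal L(\gg)$. By the second observation, the two sequences of digits differ. At their first difference, the two runs have the same record, and hence the same $H_\sigma$. By the first observation, the digit of $\gg'$ is the smaller one. Thus $\mu(\gg')<\mu(\gg)$. $\square$

*Proof of Claim 5.* There are at most $2^{3\lambda(\nu+2)}$ records of length at most $3\lambda$. As the rule, use Lemma 7(a) with $j=3\lambda(\nu+2)+n$, and with the same random string $\rho$ for all records. If a call returns no committee, output zero. By a union bound, the rule returns a good committee for every relevant record with probability at least $1-2^{-n}$. In that case, Lemma 8 applies. Membership in $\mathcal L(\gg)$ and in the language of a given committee is decidable in polynomial time. Each digit can therefore be found by binary search with an NP oracle. $\square$

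*Proof of Claim 2.* As the rule, use Lemma 7(b). By Lemma 8, it suffices to find a ranking consistent with $D$ whose sequence of digits is lexicographically least.

Suppose that the first $k-1$ digits of that sequence are known. They determine the current record, and we compute its committee. With the first $k$ committees explicitly at hand, the first $k$ digits of any ranking are computable with an NP oracle. It is thus a $\Sigma_2^p$ question whether some ranking consistent with $D$ has the known first $k-1$ digits and a $k$th digit at most a given threshold. Binary search yields the $k$th digit. Once all $3\lambda$ digits are known, queries of the same kind construct, bit by bit, a consistent ranking that has them. $\square$

## REFERENCES

- Bellare, Mihir, Oded Goldreich, and Erez Petrank. 2000. "Uniform generation of NP-witnesses using an NP-oracle". *Information and Computation* 163:510–526.
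- Bshouty, Nader H., Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. 1996. "Oracles and queries that are sufficient for exact learning". *Journal of Computer and System Sciences* 52:421–433.
- Eisner, Jason. 2000. "Easy and hard constraint ranking in Optimality Theory: Algorithms and complexity". In *Proceedings of SIGPHON 5*, 22–33. arXiv:cs/0102019.
- Hayes, Bruce. 2004. "Phonological acquisition in Optimality Theory: The early stages". In *Constraints in Phonological Acquisition*, ed. R. Kager, J. Pater, and W. Zonneveld, 158–203. Cambridge University Press.
- Idsardi, William. 2006. "A simple proof that Optimality Theory is computationally intractable". *Linguistic Inquiry* 37:271–275.
- Karp, Richard M., and Richard J. Lipton. 1980. "Some connections between nonuniform and uniform complexity classes". In *Proceedings of STOC 12*, 302–309.
- Köbler, Johannes, and Wolfgang Lindner. 2000. "Oracles in $\Sigma_2^p$ are sufficient for exact learning". *International Journal of Foundations of Computer Science* 11:613–632.
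- Magri, Giorgio. 2010. "Complexity of the acquisition of phonotactics in Optimality Theory". In *Proceedings of SIGMORPHON 11*, 19–27.
- Magri, Giorgio. 2011. "On the complexity of the problem of the acquisition of phonotactics in Optimality Theory". ROA 1138.
- Magri, Giorgio. 2012. "An approximation approach to the problem of the acquisition of phonotactics in Optimality Theory". In *Proceedings of SIGMORPHON 12*, 52–61.
- Magri, Giorgio. 2013. "The complexity of learning in Optimality Theory and its implications for the acquisition of phonotactics". *Linguistic Inquiry* 44:433–468.
- Minsky, Marvin, and Seymour Papert. 1969. *Perceptrons*. MIT Press.
- Prince, Alan, and Paul Smolensky. 2004. *Optimality Theory: Constraint Interaction in Generative Grammar*. Blackwell.
- Prince, Alan, and Bruce Tesar. 2004. "Learning phonotactic distributions". In *Constraints in Phonological Acquisition*, ed. R. Kager, J. Pater, and W. Zonneveld, 245–291. Cambridge University Press.
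- Selman, Alan L. 1979. "P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP". *Mathematical Systems Theory* 13:55–65.
- Sipser, Michael. 1983. "A complexity theoretic approach to randomness". In *Proceedings of STOC 15*, 330–335.
- Stockmeyer, Larry J. 1976. "The polynomial-time hierarchy". *Theoretical Computer Science* 3:1–22.
- Stockmeyer, Larry J. 1985. "On approximation algorithms for #P". *SIAM Journal on Computing* 14:849–861.
- Tesar, Bruce. 2008. "Output-driven maps". ROA 956.
- Tesar, Bruce, and Paul Smolensky. 1998. "Learnability in Optimality Theory". *Linguistic Inquiry* 29:229–268.
- Toda, Seinosuke. 1991. "PP is as hard as the polynomial-time hierarchy". *SIAM Journal on Computing* 20:865–877.
- Valiant, Leslie G. 1979. "The complexity of enumeration and reliability problems". *SIAM Journal on Computing* 8:410–421.
- Wrathall, Celia. 1976. "Complete sets and the polynomial-time hierarchy". *Theoretical Computer Science* 3:23–33.
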